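\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\fam}{\mathcal{F}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\view}{\mathsf{view}}
\newcommand{\size}{\mathsf{size}}
\newcommand{\LStar}{\ensuremath{\mathtt{L}^{\!\star}}}

\title{Linearising Automata with Side-Effects:\\
An Inverse Theorem for Functions\\ without Large ORs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
We show that a function of many variables over a finite set either has a wide OR
as a minor, or is determined by one polynomial of bounded degree modulo a bounded
integer. For every monad, every finite output algebra and every principal ideal
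domain, this settles when automata with side-effects translate into weighted
automata of polynomial size; in all other cases the blow-up is exponential. Under
a standard cryptographic assumption, the Boolean languages of such automata,
together with their pairwise intersections, can be learned in polynomial time
exactly when the translation exists over a prime field.
\end{abstract}

\section{Introduction}

Active learning builds an automaton for an unknown system from membership and
equivalence queries. Angluin's \LStar\ algorithm~\cite{angluin} does so in
polynomial time for deterministic automata (DFAs). Its extension to weighted
finite automata (WFAs) over a field is still polynomial~\cite{bv,bbbkv}, although
these can be exponentially smaller. The reason is linear algebra: each
counterexample raises the rank of a table, and this rank is at most the number of
states. Van Heerdt, Kupke, Rot and Silva~\cite{hkrs} carried the termination
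argument over to principal ideal domains (PIDs), and showed that their algorithm
can diverge over the natural numbers. Polynomial bounds have since been obtained
over the integers~\cite{bcsw} and over number rings~\cite{agps}.

WFAs are one instance of \emph{automata with side-effects}, whose transitions are
described by a monad. Non-deterministic and alternating automata are others. If
the monad preserves finite sets, such automata can always be learned~\cite{hss},
but the guarantee refers to the determinised automaton, which may be huge. The
paper~\cite{hkrs} ends by asking how the progress of its algorithm can be
bounded, and whether the properties of PIDs that drive it have a counterpart for
monads. We study these questions for finite outputs in the following form:
\emph{which side-effects hide a linear structure of polynomial rank?}

Two obstacles are easy to find. The operations of the monad may express the OR of
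arbitrarily many bits, or they may count modulo a prime that does not match the
characteristic of the weights. We prove that there are no others. We place no
restriction on the monad, so its operations need not be built from finitely many
basic ones. They must be treated as arbitrary functions, and our main theorem is
accordingly a statement about all functions on finite sets. Our contributions are
the following.

\begin{enumerate}
\item We prove an \emph{inverse theorem} (Sections~\ref{sec:systems}
and~\ref{sec:inverse}). For fixed $k$ and fixed finite sets $D$ and $X$, every
$f\colon D^n\to X$ that does not have the OR of $k$ bits as a minor is of the form
\[
  f(x)=F\bigl(P(x)\bmod M\bigr),
\]
where $M$ and the degree of $P$ are bounded independently of $n$. We also
identify the primes that $M$ needs. In particular, ORs and counting modulo other
primes are the only obstacles to bounded degree modulo a prime $p$.

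\item We deduce an unconditional \emph{gap theorem} for every monad, finite
output algebra and PID (Section~\ref{sec:gap}). The translation into WFAs is
polynomial if both obstacles are absent, and exponential otherwise.

\item We show that, for the Boolean languages of these automata and their
intersections, no other method does better (Section~\ref{sec:learning}). Assuming
pseudorandom functions in $\mathsf{NC}^1$, if any polynomial-time learner exists,
then the WFA algorithm over some prime field is one.
\end{enumerate}

Section~\ref{sec:overview} first illustrates the obstacles and the proof on
examples.

\section{Overview of the Approach}\label{sec:overview}

In an automaton with side-effects, reading a letter replaces each state by a term
over the states. After a word $u$ the initial term has become some term $t_u$.
The value of a word $uv$ is obtained by evaluating $t_u$ on the values that the
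states assign to $v$. Hence the rows of the Hankel matrix are terms, evaluated on
a common set of points, and the rank depends on what these terms can compute.

\subsection{Example: Two Groups}

Let the terms be words in the free group on the states. First take outputs in the
group of triples $(a,b,c)\in(\Z/2)^3$ with the product
\[
  (a,b,c)(a',b',c')=(a+a',\;b+b',\;c+c'+ab').
\]
The last entry of a long product is $\sum_i c_i+\sum_{i<j}a_ib_j$. However long a
term is, each of its three entries is therefore a sum of functions of at most two
states. For an automaton with $n$ states these sums form a space of dimension
$O(n^2)$, so three WFAs over $\Z/2$ with $O(n^2)$ states compute its language.

Now take outputs in the symmetric group $S_3$, with a $3$-cycle $g$ and a
transposition $h$. We have $[g,h]=g$ and $[g,1]=1$. For $y_i\in\{h,1\}$, the nested
commutator $[\cdots[[g,y_1],y_2],\ldots,y_k]$ is trivial exactly when some $y_i$
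is. This term is an OR of $k$ bits. It lets a small automaton express a union of
$k$ DFAs, which forces exponential rank over every field.

\subsection{Arbitrary Operations}

In general we know only that wide ORs do not occur, and no addition is in sight.
Nor need there be one on the outputs. Consider the Boolean function that tests
whether $x_1+\cdots+x_n$ is divisible by $6$. It contains no wide OR, yet its
degree is unbounded over every field. Its linear structure lives in $\Z/6$, which
the output reveals only in part. The proof has to reconstruct such a hidden group
from the function alone.

To do so we pass to a function $f$ of infinitely many variables, and watch how it
changes when variables further and further away are switched on. For the
divisibility test, the limits of these changes shift the sum by a constant, so
they form $\Z/6$. For a quadratic form modulo $2$ they add affine functions, and
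they form a group of nilpotency class at most two. We show that the absence of
wide ORs always makes the limits a group whose action on $f$ is nilpotent. We
then peel off its central layers one at a time, splitting each layer by primes.

Section~\ref{sec:prelims} fixes notation. Section~\ref{sec:systems} does the
peeling for an abstract group action, and Section~\ref{sec:inverse} constructs
the action and proves Theorem~\ref{thm:inverse}. Sections~\ref{sec:gap}
and~\ref{sec:learning} return to automata, with Theorems~\ref{thm:gap}
and~\ref{thm:learning}. Related work and open questions are in
Section~\ref{sec:discussion}.

\section{Preliminaries}\label{sec:prelims}

We fix a finite alphabet $A\supseteq\bits$, a monad $T$ on sets, and a finite
$T$-algebra $O$. For a finite set $Q$, an element $t\in TQ$ defines a function
$O^Q\to O$, which sends $x$ to the image of $Tx(t)$ under the structure map. We
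write this value as $t(x)$ and call these functions the \emph{operations} of $O$.
They include the projections and are closed under composition.

\begin{definition}[Automaton with side-effects]
A \emph{$T$-automaton} is a tuple $(Q,\delta,i,o)$ with $Q$ finite,
$\delta\colon Q\to(TQ)^A$, $i\in TQ$ and $o\in O^Q$. Define $x_w\in O^Q$ by
$x_\varepsilon=o$ and $x_{aw}(q)=\delta(q)(a)(x_w)$. The \emph{language} of the
automaton is the map $\lang\colon A^*\to O$ given by $\lang(w)=i(x_w)$.
\end{definition}

These are the succinct automata of~\cite{hss}. By induction on $u$ there are
$t_u\in TQ$ with
\begin{equation}\label{eq:rows}
  \lang(uv)=t_u(x_v)\qquad\text{for all }v\in A^*.
\end{equation}

The same definition, with the free module monad of a PID $R$ and outputs in $R$,
gives WFAs over $R$. The \emph{Hankel matrix} of a language $\lang$ has entries
$\lang(uv)$. Its rank over the fraction field is a lower bound on the number of
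states of a WFA. Conversely, suppose its rows lie in a module with $N$ generators.
The submodule they span then also has $N$ generators, as $R$ is a PID, and these
generators can serve as the states of a WFA for $\lang$.

We now turn to functions. Let $D$ and $X$ be finite sets, with a distinguished
element $0\in D$. For any set $I$ of variables, $D^{(I)}$ is the set of
\emph{points} $x\colon I\to D$ with finite support. We write $x+x'$ for the union
of two points with disjoint supports. For finite $J\subseteq I$ and $v\in D^J$, we
write $x[J:=v]$ for $x$ overwritten by $v$.

We identify $z\in\bits^k$ with a subset of $\{1,\ldots,k\}$, of size $|z|$. The
constant vectors are $\zero$ and $\one$. We put $z_S=\prod_{j\in S}z_j$, and
$\Delta g=\sum_z(-1)^{|z|}g(z)$ for a map $g$ from $\bits^k$ to an abelian group.

\begin{definition}[Minor]
A \emph{$k$-cube} in $D^{(I)}$ is a map $\gamma\colon\bits^k\to D^{(I)}$ in which
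each variable depends on at most one of the $k$ bits. Its \emph{support} is the
union of the supports of its values. A \emph{minor} of a function $f$ on
$D^{(I)}$ is a function $f\circ\gamma$.
\end{definition}

Taking $D=\bits$, we see that a minor of a minor is a minor.

\begin{definition}[ORs and counting]
An \emph{OR of width $k$} is a function on $\bits^k$ that is constant outside
$\zero$ and has a different value at $\zero$. A function is \emph{$k$-free} if it
has no such minor. Let $\fam$ be a family of functions $D^n\to X$, with $n$
varying.
\begin{itemize}
\item $\fam$ \emph{has large ORs} if for every $k$ some member is not $k$-free.
\item $\fam$ \emph{counts modulo} a prime $p$ if there is a non-constant sequence
$(a_j)_{j\in\N}$, whose period is a power of $p$, such that for every $l$ the
function $z\mapsto a_{|z|}$ on $\bits^l$ is a minor of some member.
\end{itemize}
\end{definition}

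A tuple of $k$-free functions is $k$-free, since a tuple that is an OR has a
component that is an OR.

\begin{lemma}[Missing vertex]\label{lem:corner}
For every $k$ and $X$ there is $K\ge1$ such that the following hold for $k$-free
functions with values in $X$.
\begin{enumerate}
\item[(a)] Two such functions on $\bits^K$ that agree outside one point are equal.
\item[(b)] Such a function on $\bits^l$ attains each of its values at some $z$
with $|z|<K$.
\end{enumerate}
\end{lemma}
\begin{proof}
The finite unions theorem~\cite{grs} gives $K$ such that, for every colouring of
the non-empty subsets of $\{1,\ldots,K\}$ by $X$, there are $k$ disjoint non-empty
sets all of whose non-empty unions have the same colour. Colour by a $k$-free
function $g$. The $k$ sets define a cube on which $g$ is constant outside $\zero$,
so $g(\zero)$ equals that constant. Thus $g(\zero)$ is determined by the other
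values of $g$, and is one of them. By negating bits, this holds for every vertex,
which gives (a). For (b), if $|z|\ge K$, vary $K$ of the ones in $z$ to find a
smaller point with the same value.
\qed
\end{proof}

\begin{definition}[Degree]
A map $P$ from $D^{(I)}$ to an abelian group has \emph{degree at most $d$} if
$\Delta(P\circ\gamma)=0$ for every $(d+1)$-cube $\gamma$.
\end{definition}

For finite $I$, this says that $P$ is a sum of functions of at most $d$ variables
each. Indeed, such a function misses one of the $d+1$ bits of $\gamma$.
Conversely, M\"obius inversion gives
\[
  P(x)=\sum_{S\subseteq I}\ \sum_{S'\subseteq S}(-1)^{|S\setminus S'|}
  P(x[I\setminus S':=0]),
\]
and the inner sum is an alternating sum over an $|S|$-cube, which vanishes for
$|S|>d$. For $D=\bits$ we recover the usual degree of a multilinear polynomial.
The next fact is well known; see~\cite{aichinger-moosbauer}.

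\begin{lemma}[One prime]\label{lem:pgroup}
Let $B$ and $B'$ be finite abelian $p$-groups. There is $N$ such that, if $P$ has
values in $B$ and degree at most $d$, then $\theta\circ P$ has degree at most $Nd$
for every function $\theta\colon B\to B'$.
\end{lemma}
\begin{proof}
We may assume that $I$ is finite, so $P=\sum_jP_j$ with each $P_j$ depending on at
most $d$ variables. In the group ring $(\Z/|B'|)[B]$ the elements $[b]-1$ are
nilpotent, because $([b]-1)^{|B|}$ is divisible by $p$. Hence, for some $N$, every
product of $N$ of them vanishes. Expanding
$[P(x)]=\prod_j\bigl(1+([P_j(x)]-1)\bigr)$ shows that $x\mapsto[P(x)]$ has degree
at most $Nd$. Now apply the linear extension of $\theta$.
\qed
\end{proof}

\section{Coordinates for Group Actions}\label{sec:systems}

In this section we find polynomial coordinates on a space that carries a suitable
group action. The setting is modelled on the cubes of Host, Kra and
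Maass~\cite{hkm} and on the nilspaces of Antol\'in Camarena and
Szegedy~\cite{cs}. Lemmas~\ref{lem:top} and~\ref{lem:layer} adapt standard steps
of those theories. We prove everything that we use from them.

\begin{definition}[Cubical group]
A \emph{cubical group} is a group $G$ with subgroups $G^{[k]}\le G^{\bits^k}$ such
that $G^{[0]}=G$, $G^{[1]}=G^2$, and every minor on $l$ bits of an element of
$G^{[k]}$ lies in $G^{[l]}$. We write $G_j$ for the group of those $g$ for which
$z\mapsto g^{z_1\cdots z_j}$ lies in $G^{[j]}$.
\end{definition}

We have $G_0=G_1=G$. Taking minors shows that $G_{j+1}\subseteq G_j$, and that
$z\mapsto g^{z_S}$ lies in $G^{[k]}$ whenever $g\in G_{|S|}$. In particular
$G^{[k]}$ contains the constant maps, so each $G_j$ is normal. The commutator of
$z\mapsto g^{z_1\cdots z_j}$ and $z\mapsto h^{z_{j+1}}$ shows that
$[G_j,G]\subseteq G_{j+1}$.

A space is \emph{profinite} if it is compact and its clopen sets separate points.
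A \emph{test} is a continuous map to a finite set. We use two standard facts. A
continuous surjection between compact Hausdorff spaces is a quotient map. A test
on a closed subset of a product of profinite spaces is a function of finitely many
tests on the factors.

\begin{definition}[System]\label{def:system}
A \emph{system of step $s$} is a profinite space $Y$, with a base point $y_0$ and
a transitive action of a cubical group $G$, such that
\begin{enumerate}
\item[(a)] for each $k$, the set $C^k=\{z\mapsto h(z)y_0\mid h\in G^{[k]}\}$ of
\emph{cubes} is closed in $Y^{\bits^k}$;
\item[(b)] each test $\psi$ has a \emph{period} $L\ge1$, meaning that
$\psi(g^Ly)=\psi(y)$ for all $g$ and $y$;
\item[(c)] $G_{s+1}$ acts trivially.
\end{enumerate}
A \emph{coordinate modulo} a prime $p$ is a test $P\colon Y\to\Z/p$ such that the
degree of $P\circ c$ is bounded over all cubes $c$.
\end{definition}

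The action is not assumed to be continuous. Note that minors of cubes are cubes,
and that $G^{[k]}$ acts on $C^k$ vertex by vertex.

Let $P$ be a coordinate modulo $p$ with degree bound $d$. Since
$z\mapsto g^{j+|z|}y$ is a cube, the sequence $j\mapsto P(g^jy)$ is annihilated by
$(E-1)^{d+1}$, where $E$ is the shift. Modulo $p$ we have
$(E-1)^{p^e}=E^{p^e}-1$. Hence \emph{every coordinate modulo $p$ has a power of
$p$ as a period}.

\begin{lemma}\label{lem:top}
If $c,c'\in C^j$ agree outside $\one$, then $c'(\one)\in G_j\,c(\one)$.
\end{lemma}
\begin{proof}
Write $c=hy_0$ and $c'=hry_0$ with $h,r\in G^{[j]}$. Then $r(z)$ fixes $y_0$ for
$z\ne\one$. Go through the proper subsets $S$ of $\{1,\ldots,j\}$ in order of size.
Suppose that $r$ is trivial at all earlier vertices. Restricting $r$ to the subsets
of $S$ shows that $r(S)\in G_{|S|}$, so we may multiply $r$ on the right by
$z\mapsto r(S)^{-z_S}$. This makes $r$ trivial at $S$ and keeps it trivial at
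earlier vertices. It does not change $ry_0$, because $r(S)$ fixes $y_0$. At the end
$r(\one)\in G_j$, and $c'(\one)=h(\one)r(\one)h(\one)^{-1}c(\one)$.
\qed
\end{proof}

The next lemma separates the top layer of a system from the rest. Given a
homomorphism $\chi\colon G_s\to B$ to an abelian group, we call
$\psi\colon Y\to B$ \emph{equivariant} if $\psi(ay)=\chi(a)+\psi(y)$ for all
$a\in G_s$ and $y\in Y$.

\begin{lemma}[Top layer]\label{lem:layer}
Let $Y$ be a system of step $s\ge1$ and let $\varphi$ be a test. Then $Y'=Y/G_s$ is
a system of step $s-1$. Moreover, there are a finite abelian group $B$ and a
homomorphism $\chi\colon G_s\to B$ such that an equivariant test exists, and every
equivariant test $\psi$ has the following properties.
\begin{enumerate}
\item[(a)] $\varphi$ is a function of $\psi$ and of a test on $Y'$.
\item[(b)] For $c\in C^{s+1}$, the value $\Delta(\psi\circ c)$ is a continuous
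function of the image of $c$ in $Y'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $[G_s,G]$ acts trivially, the action of $G_s$ commutes with that of $G$. By
transitivity, an element of $G_s$ that fixes one point fixes all points. So
$(ay_0,y)\mapsto ay$ is a well-defined map $G_sy_0\times Y\to Y$.

We show that this map is continuous. For $v,y,y'\in Y$, consider the function on
$\bits^{s+1}$ whose faces $z_{s+1}=0$ and $z_{s+1}=1$ are $(y_0,\ldots,y_0,v)$ and
$(y,\ldots,y,y')$. Write $y=gy_0$. If $v=ay_0$ and $y'=ay$ with $a\in G_s$, this
function is the cube $z\mapsto a^{z_1\cdots z_s}g^{z_{s+1}}y_0$. Conversely,
suppose it is a cube. Lemma~\ref{lem:top}, applied to the first face, gives
$v=ay_0$ with $a\in G_s$. Applied to the whole cube, it then gives $y'=ay$. As
$C^{s+1}$ is closed, the map has a compact graph. Hence its domain is compact and
it is continuous.

By compactness of $Y$, the translate of a given test by $a\in G_s$ depends in a
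locally constant way on $ay_0$. So each test has finitely many translates, and
they are tests. In particular $H=\{a\in G_s\mid\varphi\circ a=\varphi\}$ has finite
index in $G_s$, and $Hy_0$ is closed. The group $H$ contains all elements of $G_s$
that act trivially, so $B=G_s/H$ is a finite abelian group. Let $\chi$ be the
quotient map.

The orbits of $H$ and of $G_s$ are compact. Under either group, the saturation of
a clopen set is a finite union of translates, and hence clopen. So invariant
clopen sets separate orbits, and $Y/H$ and $Y'$ are profinite. The cubes of $Y'$
are the images of those of $Y$, and its tests pull back to tests on $Y$. Thus $Y'$
is a system of step $s-1$.

The group $B$ acts freely on $Y/H$ by homeomorphisms. Cover $Y/H$ by clopen sets
$U_1,\ldots,U_m$, each having $|B|$ pairwise disjoint translates. The clopen set
$\bigcup_i\bigl(U_i\setminus B(U_1\cup\cdots\cup U_{i-1})\bigr)$ meets every orbit
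exactly once. Sending its translate by $b$ to $b$ defines an equivariant test.

Let $\psi$ be any equivariant test. Together with the projection it gives a
continuous bijection $Y/H\to Y'\times B$, which is a homeomorphism. As $\varphi$
factors through $Y/H$, this proves (a).

For (b), let $c,c'\in C^{s+1}$ have the same image. Multiplying $c$ successively by
maps $z\mapsto a^{z_S}$, with $a\in G_s$ and $|S|\le s$ in order of size, we can
make it agree with $c'$ outside $\one$. Each step adds $z_S\chi(a)$ to
$\psi\circ c$, which does not change $\Delta(\psi\circ c)$. At the end $c=c'$ by
Lemma~\ref{lem:top}. So $\Delta(\psi\circ c)$ depends only on the image of $c$. The
dependence is continuous because the projection of cubes is a quotient map.
\qed
\end{proof}

An equivariant test need not have bounded degree: its $p$-part may be entangled
with lower layers that belong to other primes. We will remove these by raising
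group elements to a power that is $1$ at the prime $p$ and $0$ at the others. The
next lemma says that this can be done continuously.

\begin{lemma}[Powers]\label{lem:powers}
Let $\psi$ be a test with period $L$ on a system of step $s\ge1$, and let $n\in\N$
be such that $s!\,L$ divides $n(n-1)$. Then $gy_0\mapsto\psi(g^ny_0)$ is a
well-defined test.
\end{lemma}
\begin{proof}
Let $W$ be the set of sequences $(y_m)_{m\in\N}$ that start at the base point and
for which $z\mapsto y_{|z|}$ is a cube in every dimension. It is closed in $Y^\N$.
It contains $(g^my_0)_m$ for every $g$, so evaluation at $m=1$ is a quotient map
$W\to Y$. It is closed under multiplying the $m$-th term by $a^{\binom mj}$, for
$a\in G_j$ and $j\ge1$, because $\binom{|z|}{j}=\sum_{|S|=j}z_S$.

Take $(y_m)\in W$ and any $g$ with $gy_0=y_1$. The sequence $(g^my_0)$ agrees with
$(y_m)$ for $m<2$. If a member of $W$ agrees with $(y_m)$ for $m<j$, then by
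Lemma~\ref{lem:top} a multiplication by $g_j^{\binom mj}$, for some $g_j\in G_j$,
makes it agree for $m\le j$. For $j>s$ this changes nothing. Hence, for all $m$,
\[
  y_m=g_s^{\binom ms}\cdots g_2^{\binom m2}\,g^m\,y_0 .
\]
For $2\le j\le s$, the number $j!\binom nj$ is a multiple of $n(n-1)$, so $L$
divides $\binom nj$. Removing the factors from the left one by one gives
$\psi(y_n)=\psi(g^ny_0)$. Both the sequence and $g$ were arbitrary subject to
$gy_0=y_1$, so this value depends only on $y_1$. It is continuous on $W$, and
therefore on $Y$.
\qed
\end{proof}

\begin{proposition}[Coordinates]\label{prop:coords}
Every test on a system is a function of finitely many coordinates.
\end{proposition}
\begin{proof}
We use induction on the step $s$. For $s=0$ the space is a point. Let $s\ge1$, let
$\varphi$ be a test, and take $B$, $\chi$ and an equivariant test $\psi$ from
Lemma~\ref{lem:layer}. By part (b) of that lemma and the induction hypothesis,
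there are coordinates $P_1,\ldots,P_r$, pulled back from $Y'$, and a function
$\Theta$ with
\begin{equation}\label{eq:cocycle}
  \Delta(\psi\circ c)=\Theta(P_1\circ c,\ldots,P_r\circ c)
  \qquad\text{for all }c\in C^{s+1}.
\end{equation}
Let $L$ be a common multiple of $|B|$, of a period of $\psi$, and of the prime
power periods of the $P_i$.

Fix a prime $p$ dividing $|B|$. Write $s!\,L=p^eL'$ with $p\nmid L'$, and choose
$n\in\N$ with $n\equiv1\pmod{p^e}$ and $n\equiv0\pmod{L'}$. Let $\psi_p(gy_0)$ be
the component of $\psi(g^ny_0)$ in the Sylow $p$-subgroup of $B$. By
Lemma~\ref{lem:powers}, $\psi_p$ is a test. For $a\in G_s$ we have
$(ag)^ny_0=a^ng^ny_0$, so $a$ increases $\psi_p$ by the $p$-component of
$n\chi(a)$, which is that of $\chi(a)$. Therefore $\sum_p\psi_p$ is equivariant.

We claim that $\psi_p$ has bounded degree on cubes. Let $c=hy_0\in C^{s+1}$ and
apply~\eqref{eq:cocycle} to the cube $h^ny_0$. By the choice of $n$,
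\[
  P_i\bigl(h(z)^ny_0\bigr)=
  \begin{cases}
    P_i(c(z)) & \text{if $P_i$ is a coordinate modulo $p$,}\\
    P_i(y_0) & \text{otherwise.}
  \end{cases}
\]
So $\Delta(\psi_p\circ c)$ is a fixed function of the values of the coordinates
modulo $p$ at the vertices of $c$. Now take a cube $c(z,z')$ with
$z\in\bits^{s+1}$ and $z'\in\bits^l$. The tuple of these values on $c(-,z')$ lies
in a fixed $p$-group, and has degree in $z'$ bounded independently of $c$ and $l$.
By Lemma~\ref{lem:pgroup}, so does $z'\mapsto\Delta(\psi_p\circ c(-,z'))$. For a
fixed large $l$ we obtain $\Delta(\psi_p\circ c)=0$ on all of $C^{s+1+l}$, which
proves the claim.

By Lemma~\ref{lem:pgroup} again, the indicators of the values of $\psi_p$ are
coordinates modulo $p$. By Lemma~\ref{lem:layer}(a), $\varphi$ is a function of
$\sum_p\psi_p$ and of a test on $Y'$, to which the induction hypothesis applies.
\qed
\end{proof}

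\section{The Inverse Theorem}\label{sec:inverse}

We now build systems out of functions. Fix a family $\fam$ of $k$-free functions
$D^n\to X$. Let $\Pi$ be the set of primes modulo which it counts, and let $K$ be
given by Lemma~\ref{lem:corner}. We first work with an arbitrary set $I$ of
variables, and return to finite sets at the end.

Let $\Omega$ be the set of functions $u\colon D^{(I)}\to X$ all of whose minors are
minors of members of $\fam$. It is closed in the product topology, and so
profinite. A point $b$ defines a continuous \emph{shift}
$\tau_b\colon\Omega\to\Omega$, where $(\tau_bu)(x)$ is the value of $u$ on $x$
overwritten by $b$ on the support of $b$. For disjoint supports,
$\tau_b\tau_{b'}=\tau_{b+b'}$. An $l$-cube $\gamma$ defines the tuple
$\tau_\gamma=(\tau_{\gamma(z)})_z$ in the compact space
$(\Omega^\Omega)^{\bits^l}$. For finite $J\subseteq I$, put
\[
  E^l_J=\overline{\{\tau_\gamma\mid\text{the support of $\gamma$ avoids $J$}\}},
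  \qquad G^{[l]}=\bigcap_JE^l_J,\qquad G=G^{[0]}.
\]

\begin{lemma}[Limit group]\label{lem:group}
Under composition $G$ is a cubical group. For every $f\in\Omega$, the orbit $Y=Gf$
with base point $f$ is a system of step $K-1$.
\end{lemma}
\begin{proof}
Each $G^{[l]}$ is compact and contains the identity, and these sets are closed
under taking minors. Let $g,h\in G^{[l]}$, and let $\gamma$ avoid $J$. The tuple
$h$ is a limit of tuples $\tau_{\gamma'}$ with $\gamma'$ avoiding both $J$ and the
support of $\gamma$. Then $\gamma+\gamma'$ is a cube, and shifts are continuous, so
$\tau_\gamma h\in E^l_J$. Composition with a fixed map on the right is continuous,
so also $gh\in E^l_J$. Hence $G^{[l]}$ is a monoid.

Let $e\in G$ be idempotent, $u\in\Omega$ and $x\in D^{(I)}$, and put $c=(eu)(x)$.
As in the Galvin--Glazer proof of Hindman's theorem, we choose points
$b_1,\ldots,b_k$, whose supports are disjoint from each other and from that of $x$,
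such that the sums $b_S=\sum_{j\in S}b_j$ satisfy
\[
  (eu)(x+b_S)=c\ \text{ for all }S,\qquad u(x+b_S)=c\ \text{ for }S\ne\emptyset.
\]
Given $b_1,\ldots,b_j$, it suffices to take $b_{j+1}$ such that $\tau_{b_{j+1}}u$
agrees with $eu$, and $\tau_{b_{j+1}}eu$ agrees with $eeu=eu$, at the finitely many
points $x+b_S$ obtained so far. The definition of $G$ provides such a point away
from any finite set. Since $u$ is $k$-free, we get $u(x)=c$. Thus $e$ is the
identity.

By the Ellis--Numakura lemma~\cite{hindman-strauss}, a non-empty compact Hausdorff
semigroup whose right multiplications are continuous contains an idempotent. This
applies to $G^{[l]}g$ for each $g\in G^{[l]}$. The idempotent is the identity at
every vertex, so $g$ has a left inverse, and $G^{[l]}$ is a group. The $1$-cubes
$(0,b)$ show that $(1,g)\in G^{[1]}$ for all $g\in G$. With the constants this
gives $G^{[1]}=G^2$.

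The set $Y$ and the sets $C^l$ are continuous images of compact sets, hence closed.
By construction, we have the following property.
\begin{equation}\label{eq:minors}
  \text{For $c\in C^l$ and $x\in D^{(I)}$, the map $z\mapsto c(z)(x)$ is a minor
  of $f$.}
\end{equation}
For $g\in G_K$ and $u\in Y$, both $(u,\ldots,u,gu)$ and $(u,\ldots,u,u)$ lie in
$C^K$, so $gu=u$ by Lemma~\ref{lem:corner}(a).

It remains to find periods. Consider $a_j=(g^ju)(x)$ for $j\in\Z$. Each map
$z\mapsto a_{j+|z|}$ is a minor of $f$. By Lemma~\ref{lem:corner}(a), any $K$
consecutive terms determine both the next and the previous term. So the sequence
is periodic with period at most $|X|^K$, and $(|X|^K)!$ is a period of every test.
\qed
\end{proof}

To return to finite sets of variables, we need to know that the polynomials we
find can be read off from the function itself.

\begin{definition}[Observable]
For a function $f$ on $D^{(I)}$ and a finite $J\subseteq I$, let
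\[
  \view_J(x)=\bigl(x|_J,\ (f(x[J:=v]))_{v\in D^J}\bigr).
\]
An \emph{observable} of $f$ is a function of $\view_J$ for some $J$. A function on
$D^{(I)}$ is \emph{$f$-structured} if it is a function of finitely many variables
and finitely many observables of $f$, each of which has finite degree and takes
values in $\Z/p$ for some $p\in\Pi$.
\end{definition}

A larger $J$ gives a finer view. Overwriting finitely many variables by constants
preserves observables and does not raise degrees, so it preserves structured
functions. If $f'$ arises from $f$ in this way, then $f'$-structured functions are
$f$-structured.

\begin{lemma}\label{lem:far}
For every $f\in\Omega$ there is a finite $J$ such that $x\mapsto f(x[J:=0])$ is
$f$-structured.
\end{lemma}
\begin{proof}
Consider the test $\varphi(u)=u(0)$ on $Y=Gf$, where $0$ is the point with empty
support. By Proposition~\ref{prop:coords}, $\varphi=F(P_1,\ldots,P_r)$ for
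coordinates $P_i$, say of degree at most $d$.

We first remove the primes outside $\Pi$. Let $L$ be a period of $\varphi$, let
$g\in G$, and put $a_j=\varphi(g^jf)$. Suppose $L=q^eL'$ with $q\notin\Pi$ prime.
Each sequence $j\mapsto a_{i+L'j}$ has period $q^e$, and by~\eqref{eq:minors} all
the maps $z\mapsto a_{i+L'|z|}$ are minors of members of $\fam$. As $\fam$ does not
count modulo $q$, these sequences are constant, so $(a_j)$ has period $L'$. Hence
it has a period $L_\Pi$, independent of $g$, with all prime factors in $\Pi$. Choose
$n$ congruent to $1$ modulo $L_\Pi$ and modulo the periods of the coordinates for
primes in $\Pi$, and congruent to $0$ modulo the periods of the other coordinates.
Then $\varphi(gf)=\varphi(g^nf)$. At $g^nf$, the former coordinates have the same
values as at $gf$, and the latter have the same values as at $f$. So we may drop
the latter.

Each $P_i$ is a function of the values of $u$ at finitely many points. Extend it to
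$\Omega$ as such a function, and let $J_0$ contain the supports of all these
points. The conditions
\[
  \varphi(gf)=F(P_1(gf),\ldots,P_r(gf))
  \qquad\text{and}\qquad
  \Delta\bigl(z\mapsto P_i(h(z)f)\bigr)=0
\]
are open in $g$ and $h$, and they hold on $G^{[0]}$ and $G^{[d+1]}$ respectively.
By compactness they hold on $E^0_J$ and $E^{d+1}_J$ for some finite
$J\supseteq J_0$. Therefore the maps $x\mapsto P_i(\tau_{x[J:=0]}f)$ are
observables of degree at most $d$, and applying $F$ to them gives $f(x[J:=0])$.
\qed
\end{proof}

Other values of the variables in $J$ may require further variables to be fixed, and
so on. The absence of ORs stops this process.

\begin{lemma}\label{lem:all}
Every $f\in\Omega$ is $f$-structured.
\end{lemma}
\begin{proof}
Suppose not, and put $f_0=f$. We construct pairwise disjoint finite sets $J_j$ and
values $v_j\in D^{J_j}$ such that no function $f_j(x)=f_{j-1}(x[J_j:=v_j])$ is
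$f$-structured. Lemma~\ref{lem:far}, applied to $f_{j-1}$, gives $J_j$ such that
$h_j(x)=f_{j-1}(x[J_j:=0])$ is $f$-structured. We may take $J_j$ disjoint from the
earlier sets, on which $f_{j-1}$ does not depend. Now $f_{j-1}(x)$ is a function of
$x|_{J_j}$ and of the values $f_{j-1}(x[J_j:=v])$. So at least one $v$ gives an
unstructured function, and we call it $v_j$.

For $z\in\bits^K$, let $g_z(x)$ be the value of $f$ on $x$ after overwriting each
$J_j$ by $v_j$ if $z_j=1$ and by $0$ otherwise. Suppose $z$ has its first zero at
position $j$. Then $g_z$ arises from $h_j$ by overwriting variables, so it is
structured. For each $x$ the map $z\mapsto g_z(x)$ is a minor of $f$. By
Lemma~\ref{lem:corner}(a), $g_\one(x)$ is a function of the values $g_z(x)$ with
$z\neq\one$, and this function does not depend on $x$. So $f_K=g_\one$ is
structured, a contradiction.
\qed
\end{proof}

We can now prove our main result.

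\begin{theorem}[Inverse theorem]\label{thm:inverse}
Let $\fam$ be a family of functions $D^n\to X$ without large ORs. There are $d$ and
$M$ such that every member of $\fam$ is a function of at most $d$ of its variables
and of one map $P\colon D^n\to\Z/M$ of degree at most $d$. Moreover, $M$ can be
chosen so that $\fam$ counts modulo each of its prime factors.
\end{theorem}
\begin{proof}
Say that $f$ has \emph{complexity at most $m$} if, for some $J$ with $|J|\le m$, it
is a function of $x|_J$ and of at most $m$ functions of $\view_J$, each of degree
at most $m$ and with values in $\Z/p$ for a prime $p\le m$ in $\Pi$. It suffices to
bound the complexity on $\fam$. For then we can combine the maps for one prime
through an injection $(\Z/p)^m\to\Z/p^m$, which keeps the degree bounded by
Lemma~\ref{lem:pgroup}, and combine the primes by Chinese remaindering.

Suppose that $f_m\in\fam$, with set of variables $I_m$, has complexity greater than
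$m$. Fix a non-principal ultrafilter on $\N$, to which ``almost all'' will refer,
and let $I$ be the ultraproduct of the $I_m$. A point $x\in D^{(I)}$ has finite
support, so it is represented by points $x_m\in D^{I_m}$. Let $f(x)$ be the value
that $f_m(x_m)$ takes for almost all $m$. Each minor of $f$ is a minor of almost
all $f_m$, so $f\in\Omega$.

By Lemma~\ref{lem:all} there are a finite $J\subseteq I$, a bound $d$, and
functions $F$ and $\theta_i$, the latter with values modulo primes in $\Pi$, such
that all points $x$ and all $(d+1)$-cubes $\gamma$ satisfy
\[
  f(x)=F\bigl(x|_J,(\theta_i(\view_J(x)))_i\bigr),
  \qquad \Delta(\theta_i\circ\view_J\circ\gamma)=0 .
\]
Represent $J$ by sets $J_m\subseteq I_m$. For almost all $m$ one of the
corresponding identities fails for $f_m$, since otherwise infinitely many $f_m$
would have bounded complexity. A point is a constant cube, and the value of a
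function is part of its view. So in either case there is a $(d+1)$-cube $\gamma_m$
such that the tuple $\view_{J_m}\circ\gamma_m$ alone witnesses the failure.

We shrink $\gamma_m$. For $w\subseteq I_m\setminus J_m$, let $\gamma_m^w$ be
$\gamma_m$ with all variables outside $J_m\cup w$ set to $0$. The map
$w\mapsto\view_{J_m}\circ\gamma_m^w$ is a tuple of constants and of minors of
$f_m$. So it is $k$-free, and its values lie in a finite set independent of $m$. By
Lemma~\ref{lem:corner}(b), we may replace $\gamma_m$ by some $\gamma_m^w$ with
$|w|$ bounded independently of $m$, without changing the tuple of views. Cubes
whose supports have bounded size represent a cube $\gamma$ in $D^{(I)}$. Its views
under $f$ are those of almost all $\gamma_m$. So one of the identities fails for
$f$, a contradiction.
\qed
\end{proof}

Taking for $\fam$ the family of all $k$-free functions gives bounds that depend
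only on $k$, $D$ and $X$. The theorem yields two exact characterisations.

\begin{corollary}[Functions without large ORs]\label{cor:modular}
A family $\fam$ has no large ORs if and only if there are $d$, $M$ and
$F\colon\Z/M\to X$ such that every member equals $F\circ P$ for some $P$ of degree
at most $d$.
\end{corollary}
\begin{proof}
In Theorem~\ref{thm:inverse} there are finitely many choices for the outer function
and for the values of the $d$ variables. Encode both as a residue modulo a new
prime. This residue depends on at most $d$ variables, so it can be merged into $P$.

Conversely, write $P(\gamma(z))=\sum_{|S|\le d}c_Sz_S$ on a cube of large
dimension. By Ramsey's theorem there is a set $z$ of $d!\,M$ bits on whose subsets
$c_S$ depends only on $|S|$. As $M$ divides $\binom{d!\,M}{j}$ for $1\le j\le d$, we
have $P(\gamma(z))=P(\gamma(\zero))$. So $F\circ P\circ\gamma$ is not an OR.
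\qed
\end{proof}

\begin{corollary}[Obstacles to low degree]\label{cor:degree}
Let $X$ be a finite subset of an integral domain $R$ of characteristic $p\ge0$. A
family $\fam$ has bounded degree over $R$ if and only if it has no large ORs and
counts modulo no prime other than $p$.
\end{corollary}
\begin{proof}
Suppose both obstacles are absent. If $p=0$, Theorem~\ref{thm:inverse} has $M=1$,
so the members of $\fam$ depend on boundedly many variables. If $p>0$, then $M$ is
a power of $p$. The indicators of the values of $P$ then have bounded degree modulo
$p$ by Lemma~\ref{lem:pgroup}. Each member of $\fam$ is a sum of these indicators
multiplied by functions of $d$ variables.

Conversely, minors do not raise the degree, and an OR of width $k$ has degree $k$.
If the maps $z\mapsto a_{|z|}$ have bounded degree, then a power of $E-1$
annihilates $(a_j)$. If the period of $(a_j)$ is $q^e$ with $q\ne p$, then so does
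$E^{q^e}-1$, which has $1$ as a simple root. Hence $(a_j)$ is constant.
\qed
\end{proof}

\section{Linearising Automata over PIDs}\label{sec:gap}

We apply the inverse theorem to the operations of $O$. Let $R$ be a PID and let
$\varphi\colon O\to R$ be any encoding of outputs as weights. We write
$\fam_\varphi$ for the family of functions $\varphi\circ t$, with $t$ an operation
of $O$. Let $\size_\varphi(n)$ be the least $N$ such that, whenever $\lang$ is the
language of a $T$-automaton with at most $n$ states, $\varphi\circ\lang$ has a WFA
over $R$ with at most $N$ states.

\begin{theorem}[Polynomial or exponential]\label{thm:gap}
If $\fam_\varphi$ has no large ORs and counts modulo no prime other than the
characteristic of $R$, then $\size_\varphi(n)=n^{O(1)}$. Otherwise there is
$\epsilon>0$ such that $\size_\varphi(n)\ge2^{\epsilon n}$ for all large $n$.
\end{theorem}
\begin{proof}
In the first case, Corollary~\ref{cor:degree} bounds the degree of all
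$\varphi\circ t$ by some $d$. By~\eqref{eq:rows}, each row of the Hankel matrix of
$\varphi\circ\lang$ is an $R$-linear combination of the indicators of the sets
$\{v\mid x_v|_S=y\}$, where $S\subseteq Q$, $|S|\le d$ and $y\in O^S$. There are at
most $(n|O|+1)^d$ of these, and so there is a WFA with that many states.

In the second case, for every $l$ some $\varphi\circ t$ has a minor
$g=\varphi\circ t\circ\gamma$ on $l$ bits that is an OR, or that has the form
$a_{|z|}$ for a fixed non-constant sequence of period $q^e$, with $q$ a prime
different from the characteristic.

Consider the deterministic automaton with states $\Z/l$ and a sink. Every letter
moves state $j$ to $j-1$, except that the letter $0$ moves state $0$ to the sink.
For $u,v\in\bits^l$, with positions numbered from $0$, the run on $uv$ from state
$j$ avoids the sink exactly when $u_j=v_j=1$. Take $|O|^2$ copies of this
automaton, one for each choice of an output at the sink and a common output
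elsewhere. Each variable of $\gamma(u\wedge v)$ depends on one bit, so it is the
value assigned to $uv$ by a fixed state. Apply $t$ to these states to form the
initial element. We obtain a $T$-automaton with $(l+1)|O|^2$ states such that
\[
  \varphi(\lang(uv))=g(u\wedge v).
\]
It remains to bound the rank of this matrix, which we may do over an algebraically
closed field containing $R$. For $\omega\ne1$ the matrix $(\omega^{|u\wedge v|})$
is invertible, being a tensor power of
$\left(\begin{smallmatrix}1&1\\1&\omega\end{smallmatrix}\right)$; here $0^0=1$.

If $g$ is an OR, our matrix is a constant plus a non-zero multiple of the case
$\omega=0$. Its rank is at least $2^l-1$.

Otherwise, as $(a_j)$ is not constant and $q$ is invertible, some linear
combination of the $q^e$ shifts of $(a_j)$ equals $(\omega^j)$ for a root of unity
$\omega\ne1$. For $0\le i<q^e$, the matrix $(a_{i+|u\wedge v|})$ on $l-q^e$ bits is
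a submatrix of ours. So our rank is at least $2^{l-q^e}/q^e$.
\qed
\end{proof}

In characteristic zero, the polynomial case leaves only polynomially many distinct
rows, since each depends on boundedly many states. For a fixed finite output
algebra, a polynomial translation into WFAs over $\Z$ or $\mathbb{Q}$ therefore
exists only if there is one into deterministic automata. If we allow the weights
to be decoded, however, the integers cover every side-effect without large ORs.

\begin{corollary}[Hankel matrices]
Suppose the operations of $O$ have no large ORs. There are $M$ and
$F\colon\Z/M\to O$ such that every $T$-automaton with $n$ states admits an integer
matrix $W$ of rank $n^{O(1)}$ with $\lang(uv)=F(W(u,v)\bmod M)$ for all $u$ and
$v$.
\end{corollary}
\begin{proof}
Write $t_u=F\circ P_u$ by Corollary~\ref{cor:modular}. Express $v\mapsto P_u(x_v)$
through the indicators used above, and lift the coefficients to $\Z$.
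\qed
\end{proof}

\section{Learning Automata with Side-Effects}\label{sec:learning}

Theorem~\ref{thm:gap} delimits the reach of algorithms based on rank. We now
compare them with arbitrary learners. A \emph{learner} is a deterministic algorithm
that asks membership and equivalence queries and outputs a correct hypothesis. It
may use any representation of hypotheses that can be evaluated in polynomial time.
It is \emph{polynomial} if its running time is at all times polynomial in the
number of states of the target and the length of the longest counterexample
received. WFAs over a finite field have a polynomial learner~\cite{bv,bbbkv}.

\begin{definition}[Acceptor]
An \emph{$r$-acceptor} is a $T$-automaton with $r$ initial elements
$i_1,\ldots,i_r\in TQ$ and a set $C\subseteq O^r$. It accepts the words $w$ with
$(i_1(x_w),\ldots,i_r(x_w))\in C$.
\end{definition}

Thus a $1$-acceptor is a $T$-automaton with a set of accepting outputs, and
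$r$-acceptors describe Boolean combinations of $r$ such languages. The hard
instances below are intersections of two. They rest on the low-degree
representation of OR modulo a composite number, due to Barrington, Beigel and
Rudich~\cite{bbr}.

\begin{lemma}[Short conjunctions]\label{lem:conj}
Suppose the operations of $O$ have large ORs or count modulo two distinct primes.
There are constants $\beta$ and $c_1,c_2,\ldots$ such that the intersection of any
$k$ DFAs with at most $m$ states has a $2$-acceptor with at most
$c_km^{\beta\sqrt k}$ states.
\end{lemma}
\begin{proof}
Put $z_j=0$ if the $j$-th DFA accepts, and $z_j=1$ otherwise. We find operations
$t$ and $t'$ and values $c$ and $c'$, and we substitute for each variable a
function of at most $\beta\sqrt k$ bits of $z$, so that $t=c$ and $t'=c'$ hold
together exactly when $z=\zero$. This suffices. Each variable is computed by a
product of at most $\beta\sqrt k$ of the DFAs. We take the disjoint union of these
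products, and apply $t$ and $t'$ to their initial states.

With large ORs, let $t=t'$ have an OR of width $k$ as a minor. Otherwise, let
$(a_j)$ witness counting modulo $p$, with period $p^e$. After shifting the sequence
we may assume $a_0\ne a_1$. Let $N$ be the least power of $p$ above $\sqrt k$, and
let $\alpha(z)\in\Z/p^e$ be $1$ if $N$ divides $|z|$ and $0$ otherwise. The operator
$(E-1)^N$ sends an integer sequence of period $N$ to $p$ times such a sequence. So
$\alpha$ has degree less than $eN\le ep\sqrt k$. Hence $\alpha$ is, modulo $p^e$, a
sum of Boolean functions of fewer than $ep\sqrt k$ bits each. Use these functions
as the bits of a minor $z'\mapsto a_{|z'|}$ of some operation $t$. The result is
$a_{\alpha(z)}$, which equals $c=a_1$ exactly when $N$ divides $|z|$.

The second prime gives $t'$, $c'$ and $N'$ in the same way. Both conditions hold
exactly when $NN'$ divides $|z|$. As $NN'>k$, this means $z=\zero$.
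\qed
\end{proof}

For the lower bound we assume that there is a family of pseudorandom functions
$f_\kappa\colon\bits^\lambda\to\bits$, secure against polynomial time, in which
each $f_\kappa$ has a branching program of size polynomial in $\lambda$.
Pseudorandom functions in $\mathsf{NC}^1$ suffice. They exist if the decisional
Diffie--Hellman problem or factoring Blum integers is hard~\cite{nr}.

\begin{theorem}[Learnability]\label{thm:learning}
Let $T$ be any monad and $O$ any finite $T$-algebra.
\begin{enumerate}
\item[(a)] If the operations of $O$ have no large ORs and count modulo at most one
prime, then for each fixed $r$ the WFA learner over some $\Z/p$ is a polynomial
learner for $r$-acceptors.
\item[(b)] Otherwise, under the assumption above, $2$-acceptors have no polynomial
learner.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), choose a prime $p$ such that the operations count modulo no other prime.
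By Theorem~\ref{thm:inverse} and Lemma~\ref{lem:pgroup}, the indicator of each value
of each operation has bounded degree modulo $p$. So does any Boolean function of
$r$ operations. As in Theorem~\ref{thm:gap}, the characteristic function of the
language has a WFA over $\Z/p$ of polynomial size.

For (b), suppose there is a polynomial learner, and let $k$ be a constant to be
chosen later. Put $b=\lceil\log_2\lambda\rceil$ and $\ell=(k-1)b$, and restrict
$f_\kappa$ to $\bits^\ell$ by padding inputs with zeros. Let $\rho$ be the
polynomial bound on the size of its branching program. Following Pitt and
Warmuth~\cite{pw}, we repeat the input, and consider the language
\[
  \{x^\rho\mid x\in\bits^\ell,\ f_\kappa(x)=1\}.
\]
It is an intersection of $k$ DFAs. Each of the first $k-1$ checks the length of
the word, and checks that one block of $b$ positions is the same in all $\rho$
copies. The last runs the branching program, making at least one step on each
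copy. For large $\lambda$ these DFAs have at most $\lambda^{\beta_1}$ states, where
$\beta_1$ does not depend on $k$. By Lemma~\ref{lem:conj}, if all counterexamples
have length $\rho\ell$, the learner stops within
$N=\lambda^{\beta_2\sqrt k}$ steps for large $\lambda$, where $\beta_2$ does not
depend on $k$ either. Fix $k$ with $k-1>\beta_2\sqrt k$.

Given an oracle for $f\colon\bits^\ell\to\bits$, run the learner for $N$ steps,
answering membership queries as if $f=f_\kappa$. Compare each hypothesis, including
the final one, with $f$ on all $2^\ell\le(2\lambda)^{k-1}$ words $x^\rho$. If they
agree everywhere, accept. Otherwise return the first disagreement as the
counterexample. If the run ends without acceptance, reject. This test takes
polynomial time, and it accepts every $f_\kappa$.

An accepted function $f$ is determined by the answers given to the learner. So at
most $(2^\ell+3)^N$ of the $2^{2^\ell}$ functions are accepted. Since
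$2^\ell\ge\lambda^{k-1}$, this fraction tends to zero, which contradicts
pseudorandomness.
\qed
\end{proof}

\begin{remark}\label{rem:values}
In~\cite{hkrs,hss} the teacher returns the whole value $\lang(w)\in O$. Large ORs
exclude a polynomial learner in that model too, because an OR takes only two
values. A polynomial learner exists whenever the maps $\varphi\colon O\to\Z/p$
that fall in the polynomial case of Theorem~\ref{thm:gap} jointly separate the
elements of $O$: run one WFA learner for each. The two models differ when two
primes occur. For instance, WFAs over $\Z/6$ can be learned from their values,
although their $2$-acceptors fall under Theorem~\ref{thm:learning}(b).
\end{remark}

\section{Discussion}\label{sec:discussion}

We have characterised the functions without large ORs, and with them the finite
side-effects whose automata have Hankel matrices of polynomial rank. Earlier
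polynomial learners for WFAs~\cite{bv,bbbkv,bcsw,agps} start from a module that is
part of the input. Here the module is recovered from the absence of two patterns.
Daviaud and Johnson~\cite{dj} study a different limit of table-based learning,
namely whether a correct hypothesis can be formed from rows at all. That unions
and intersections of DFAs are cryptographically hard to learn with membership
queries is due to Angluin and Kharitonov~\cite{ak}.

In universal algebra, an algebra is called \emph{supernilpotent} if, for some $l$,
no minor $g$ of an operation on $l+1$ bits satisfies $g(z,0)=g(z,1)$ for all but
exactly one $z$. By Lemma~\ref{lem:corner}, a finite algebra is supernilpotent
exactly when its operations have no large ORs. When a Mal'cev term is present,
these algebras decompose into factors of prime power order, and their operations
have representations of low degree~\cite{am,aichinger}. Without one, Kearnes and
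Szendrei~\cite{ks} proved that they are nilpotent. Corollary~\ref{cor:modular}
describes the operations of all finite supernilpotent algebras, with no hypothesis
on their identities or signature. We know of no earlier description in this
generality.

For Boolean functions, OR and counting modulo $q$ are the classical examples of
high degree modulo $p$; for the latter see Smolensky~\cite{smolensky}.
Corollary~\ref{cor:degree} is a converse in the regime of bounded degree. Its case
of characteristic zero can also be derived from Simon's theorem on
sensitivity~\cite{simon} and Ramsey's theorem. The closest analogues of
Theorem~\ref{thm:inverse} are in dynamics, where nilsystems are characterised by
the unique completion of cubes~\cite{hkm} and by recurrence along finite
sums~\cite{bl}. There a group acts from the outset. In our setting a variable can
be switched on only once, so the group has to be built from limits, and finitely
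many exceptional variables have to be handled separately.

Several questions remain. Our proof uses compactness and gives no explicit bounds
on $d$ and $M$ in terms of the excluded width. The learner of
Theorem~\ref{thm:learning} returns a WFA, and we have not addressed when it can be
converted into a small $T$-automaton. When the teacher reveals the full output,
Remark~\ref{rem:values} does not classify all algebras that count modulo several
primes. Finally, finiteness of the outputs is used throughout. An inverse theorem
for infinite output algebras would bring arbitrary PIDs, as used in~\cite{hkrs},
to the output side as well.

\end{document}
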